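# Exact Sensor-Noise Margins of Derivative-free Methods for the Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard guarantees for derivative-free policy optimization in the linear quadratic regulator (LQR) assume that the controller acts on the exact state. We study gains that act on a noisy measurement of the state, so that the noise changes the objective itself. We determine exactly how much noise the global optimality of stationary points survives, uniformly over all plants. Let $\beta$ be the largest ratio between the standard deviations of sensor noise and process noise. For every single-input plant with $\beta<1/2$, the cost is gradient dominated, and a perturbed derivative-free method finds a near-optimal gain from any stabilizing initialization. The constant $1/2$ is sharp. With two inputs there is no margin: every $\beta>0$ permits arbitrarily poor local minima. Entropy regularization restores a margin, which we compute exactly for every relative temperature and number of inputs. Consequently, at every noise level, a method that only evaluates costs comes within a factor arbitrarily close to $1+\beta^2$ of the best dynamic controller.

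## I. INTRODUCTION

The LQR problem is the main test case for the theory of reinforcement learning in continuous control. Its cost is nonconvex in the feedback gain, but it satisfies the Polyak–Łojasiewicz (PL) condition, also called gradient dominance [1]. This property underlies the global guarantees for policy gradient methods and their derivative-free versions [2]–[4].

Implementations are never exact, and their robustness has been studied extensively. Small errors were shown to be harmless for policy iteration in [5] and for gradient flows in [6]. Li, Kounatidis, Jiang and Malikopoulos [7] treated derivative-free methods. They represented approximation errors, disturbances and measurement noise by an additive perturbation of the update, and proved that perturbations of size $\mathcal O(\sqrt\epsilon)$ permit accuracy $\epsilon$. Biased stochastic gradients were analyzed further in [8]. These results use the landscape of the exact-state problem, and their tolerances depend on the plant.

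Measurement noise, however, also enters the feedback loop. It then changes the function being minimized, however accurately that function is evaluated. The resulting problem is a form of static output feedback [9]. Such problems can have spurious local minima, and the general guarantees give only stationarity unless the state can be recovered exactly [10], [11]. Full-order dynamic controllers have no spurious local minima [13], although they can have suboptimal stationary points [12]. Those results do not cover a static gain.

Classical control asks for margins that hold for all plants. The continuous-time LQR has such gain and phase margins [14], whereas the linear quadratic Gaussian (LQG) regulator has none [15]. We ask the corresponding question about learning: *is there a level of sensor noise that policy search tolerates on every plant?* Our contributions are as follows.

a) For one input, the exact margin is $\beta=1/2$. Below it, the PL inequality of [1] holds with only the extra factor $1/(1-2\beta)$. The margin does not depend on the state dimension, the cost weights or the degree of instability.

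b) For two or more inputs, the margin is zero. Local minima can be arbitrarily poor even with three states and isotropic noise.

c) We find the exact margin under entropy regularization, given in (4) below, and derive convergence guarantees for the perturbed iteration of [7].

To our knowledge, no plant-independent margin was previously known for this problem.

Section II states the problem and the algorithm. Section III proves the positive results, Section IV gives the matching examples, and Section V concludes.

**Notation:** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean (or spectral) and Frobenius norms, and $\langle\cdot,\cdot\rangle_F$ for the Frobenius inner product. The smallest eigenvalue of a symmetric matrix is $\underline\sigma(\cdot)$, the conjugate transpose is $(\cdot)^{\mathsf H}$, and $e_i$ is a standard basis vector. For an $m\times m$ matrix $M$ with positive eigenvalues, let $\psi(M):=\operatorname{Tr}M-m-\log\det M\ge0$. Relative entropy is denoted by $\mathrm{KL}$.

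## II. PROBLEM FORMULATION

### A. LQR with Noisy Measurements

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=x_t+v_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and stage cost $x_t^\top Qx_t+u_t^\top Ru_t$. A *plant* is a tuple $(A,B,Q,R,W,V)$ satisfying the following assumptions.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $Q\succ0$ and $R\succ0$.

**Assumption 2.** The noises $w_t\sim\mathcal N(0,W)$ and $v_t\sim\mathcal N(0,V)$ are white, mutually independent and independent of $x_0$, with $W\succ0$ and $V\succeq0$.

The *noise ratio* is the smallest $\beta\ge0$ such that $V\preceq\beta^2W$. It does not depend on the state coordinates, and it satisfies $VW^{-1}V\preceq\beta^2V$.

Let $\mathcal K_{st}$ be the set of gains $K$ for which $A-BK$ is Schur stable. For $K\in\mathcal K_{st}$, define
$$P_K=Q+K^\top RK+(A-BK)^\top P_K(A-BK),\qquad H_K=R+B^\top P_KB.$$
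The long-run average cost of the policy $u_t=-Ky_t$ is
$$\mathcal J(K)=\operatorname{Tr}(P_KW)+\operatorname{Tr}(H_KKVK^\top).\tag{2}$$
For $V=0$ and $W=I$, this is the objective of [7].

The function $\mathcal J$ is smooth and has compact sublevel sets. Indeed, a bound on $\mathcal J(K)$ bounds $P_K$, hence bounds $K$ and keeps the spectral radius of $A-BK$ away from one. Let $K^\circ$ be a minimizer of $\mathcal J$. Let $K^*$ be the Riccati gain, which is optimal when $V=0$ and satisfies $P_{K^*}\preceq P_K$ on $\mathcal K_{st}$. In general, $K^\circ\ne K^*$.

**Example 1.** A small noise ratio does not make (2) a small perturbation of the exact-state cost. Take $n=m=1$, $B=1$ and $A>1$. Every stabilizing gain exceeds $A-1$. The second term of (2) is therefore at least $\beta^2(A-1)^2$ times the first.

### B. Perturbed Derivative-free Methods

The exploratory policy $u_t=-Ky_t+\omega_t$, with independent white noise $\omega_t\sim\mathcal N(0,\Lambda)$, has cost $\mathcal J(K)+\operatorname{Tr}(H_K\Lambda)$. Hence $1+m(m+1)/2$ cost evaluations determine both $\mathcal J(K)$ and $H_K$.

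Subtract the entropy bonus $\lambda\log\det\Lambda$, as in entropy-regularized LQR [16]. The best covariance is then $\Lambda=\lambda H_K^{-1}$. Up to a constant, the remaining objective is
$$\mathcal J_\lambda(K):=\mathcal J(K)+\lambda\log\det H_K.$$

We measure the temperature $\lambda$ relative to the cost. For a *relative temperature* $\kappa\ge0$, define
$$\Phi(K):=\log\mathcal J(K)+\kappa\log\det H_K.\tag{3}$$
Then $\mathcal J(K)\nabla\Phi(K)=\nabla\mathcal J_\lambda(K)$ at $\lambda=\kappa\mathcal J(K)$. The choice $\kappa=0$ gives the unregularized problem.

We apply the perturbed iteration of [7] to $\Phi$. The two-point estimator is taken along an orthonormal basis $U_1,\dots,U_d$ of $\mathbb R^{m\times n}$, where $d=mn$.

> **Algorithm 1.** Given $K_0\in\mathcal K_{st}$, a stepsize $\eta>0$ and a radius $r>0$, repeat for $s=0,1,\dots$
> $$G(K_s)=\sum_{i=1}^d\frac{\Phi(K_s+rU_i)-\Phi(K_s-rU_i)}{2r}\,U_i,\qquad K_{s+1}=K_s-\eta G(K_s)+\eta E_s.$$

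Here $E_s$ is arbitrary subject to $\|E_s\|_F\le\delta$. It represents evaluation errors, such as those from finite rollouts.

We will show that the exact noise margin is
$$\beta_m(\kappa):=\begin{cases}\tfrac12\sqrt{1+\kappa},& m=1\ \text{ or }\ \kappa\ge1,\\[3pt] \sqrt{\kappa/(1+\kappa)},& m\ge2\ \text{ and }\ 0\le\kappa\le1.\end{cases}\tag{4}$$

## III. MAIN RESULTS

We first isolate the term through which sensor noise can destroy gradient dominance, and bound it. We then analyze Algorithm 1.

### A. Supporting Lemmas

Fix $\lambda\ge0$ and $K,K'\in\mathcal K_{st}$, and put $D=K'-K$. Write $P=P_K$, $H=H_K$, and
$$F=A-BK,\quad \Lambda=\lambda H^{-1},\quad \Theta=KVK^\top+\Lambda,\quad X=FXF^\top+W+B\Theta B^\top.$$
Thus $X\succeq W$ is the stationary state covariance of the exploratory policy. Primed symbols denote the same objects for $K'$.

**Lemma 1.** We have
$$\mathcal J_\lambda(K')-\mathcal J_\lambda(K)=\langle\nabla\mathcal J_\lambda(K)X^{-1}X',D\rangle_F+\mathcal A-\mathcal B,\tag{5}$$
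where
$$\mathcal A:=\operatorname{Tr}\big(HD(X'+V)D^\top\big)+\lambda\psi(HH'^{-1}),\qquad \mathcal B:=2\operatorname{Tr}\big(HKV(X^{-1}X'-I)D^\top\big).$$

*Proof:* Let $\Xi=HK-B^\top PA$. As in [1], subtracting the two Lyapunov equations gives
$$P'-P=F'^\top(P'-P)F'+D^\top\Xi+\Xi^\top D+D^\top HD.\tag{6}$$
The differential of $\mathcal J_\lambda$ in the direction $D$ is $\operatorname{Tr}(\mathrm dP\,(W+B\Theta B^\top))+2\operatorname{Tr}(HKVD^\top)$. Linearizing (6) therefore gives
$$\nabla\mathcal J_\lambda(K)=2(\Xi X+HKV).\tag{7}$$

Since $\mathcal J(K)+m\lambda=\operatorname{Tr}(PW)+\operatorname{Tr}(H\Theta)$, we also have
$$\mathcal J(K')-\mathcal J(K)=\operatorname{Tr}\big((P'-P)(W+B\Theta'B^\top)\big)+\operatorname{Tr}\big(H(\Theta'-\Theta)\big).$$
By (6), the first term equals $2\operatorname{Tr}(\Xi X'D^\top)+\operatorname{Tr}(HDX'D^\top)$. The second equals
$$2\operatorname{Tr}(HKVD^\top)+\operatorname{Tr}(HDVD^\top)+\lambda\big(\operatorname{Tr}(HH'^{-1})-m\big).$$
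Add $\lambda\log\det(H'H^{-1})$ and eliminate $\Xi$ using (7). $\square$

The term $\mathcal A$ is nonnegative, and $\mathcal B$ vanishes when $V=0$. A direct perturbation bound on $X'-X$ would involve the stability margin of the closed loop. The next two lemmas avoid this by examining how well the last disturbance can be predicted from the current state.

**Lemma 2.** If $m=1$ and $\lambda\ge\kappa\mathcal J(K)$ for some $\kappa\ge0$, then $|\mathcal B|\le2\beta\mathcal A/\sqrt{1+\kappa}$.

*Proof:* We may assume $KV\neq0$, since otherwise $\mathcal B=0$. Then $\Theta>0$.

*Step 1: writing $\mathcal B$ as a correlation.* Define the row vector $c=[-KV^{1/2},\ \sqrt\Lambda]$, and define $c'$ likewise. Put
$$N=[W^{1/2},\ Bc],\qquad \Pi=[W^{-1/2},\ 0],\qquad b=[0,\ c]^\top/\Theta.$$
Then
$$Nb=B,\quad \Pi b=0,\quad \Pi N^\top=I,\quad \|b\|_2^2=1/\Theta,\quad X=FXF^\top+NN^\top.$$

Realize the stationary primed closed loop using standard white noise $\nu_t\in\mathbb R^{2n+1}$, with $w_t=[W^{1/2},0]\nu_t$ and $u_t=-K'x_t+[0,c']\nu_t$. Define the scalar processes
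$$\xi_t=Dx_t+[0,\ c-c']\nu_t,\qquad \chi_t=KV(X^{-1}x_t-W^{-1}w_{t-1}).$$
Then $x_{t+1}=Fx_t+N(\nu_t-b\xi_t)$. Since $\mathbb E[w_{t-1}x_t^\top]=W$ and $\nu_t$ is independent of $(x_t,w_{t-1})$,
$$\mathcal B=2H\,\mathbb E[\chi_t\xi_t].\tag{8}$$
Moreover, the inequality $(1-\sqrt t)^2\le t-1-\log t$ gives
$$H\,\mathbb E[\xi_t^2]=HD(X'+V)D^\top+\lambda\big(1-\sqrt{H/H'}\big)^2\le\mathcal A.\tag{9}$$

*Step 2: transfer functions.* Let
$$T=(zI-F)^{-1},\quad L=DTB,\quad a=DTN+[0,\ c-c'],\quad S=X^{-1}TN-z^{-1}\Pi.$$
In transfer-function form,
$$\xi=\frac{a}{1+L}\,\nu,\qquad \chi=KVS(\nu-b\xi).$$
The function $1+L=\det(zI-F')/\det(zI-F)$ has no zeros or poles in $|z|\ge1$, and it equals one at infinity.

On $|z|=1$, the Lyapunov equation for $X$ is equivalent to
$$TNN^\top T^{\mathsf H}=zTX+\bar zXT^{\mathsf H}-X.$$
Hence $S(TN)^{\mathsf H}=X^{-1}(zT-I)X=X^{-1}TFX$. Also, $S\Pi^\top=X^{-1}T-\bar zW^{-1}$. These identities yield
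$$SS^{\mathsf H}=W^{-1}-X^{-1},\qquad Sa^{\mathsf H}=X^{-1}T\big(FXD^\top+Bc(c-c')^\top\big).\tag{10}$$

Write $\int$ for the average over the unit circle. The last expression in (10) is analytic in $|z|\ge1$ and vanishes at infinity. Therefore $\int Sa^{\mathsf H}/(1+L)=0$. Subtracting this zero integral from Parseval's formula, we obtain
$$\mathbb E[\chi_t\xi_t]=\int KVS\Big(\frac{a^{\mathsf H}}{1+\bar L}-\frac{\|a\|_2^2\,b}{|1+L|^2}\Big)=\int\frac{KVS\,q}{|1+L|^2},\tag{11}$$
where $q:=(L-\bar L)a^{\mathsf H}-\|a\|_2^2\,b$.

*Step 3: the norm of $q$.* The difference $ab-L$ is a real constant. Thus $\operatorname{Im}(ab)=\operatorname{Im}L=:\gamma$, and
$$\|q\|_2^2=4\gamma^2\|a\|_2^2+\|a\|_2^4\|b\|_2^2-2\|a\|_2^2\operatorname{Re}\big(2i\gamma\,\overline{ab}\big)=\|a\|_2^4/\Theta.$$
By (10), $\|KVS\|_2^2\le KVW^{-1}VK^\top\le\beta^2KVK^\top$. Since $\int\|a\|_2^2/|1+L|^2=\mathbb E[\xi_t^2]$, equations (8), (9) and (11) give
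$$|\mathcal B|\le2\beta\sqrt{KVK^\top/\Theta}\;\mathcal A.$$
Finally, (2) implies $\Lambda\ge\kappa\mathcal J(K)/H\ge\kappa KVK^\top$, so $\Theta\ge(1+\kappa)KVK^\top$. $\square$

For several inputs, we use three standard properties of relative entropy [20]. They are the chain rule, the fact that a measurable map cannot increase relative entropy, and the bound
$$\mathrm{KL}(\pi'\|\pi)\ge\mathbb E_{\pi'}[g]-\log\mathbb E_\pi[e^g].\tag{12}$$

**Lemma 3.** If $m\ge2$ and $\lambda\ge\kappa\mathcal J(K)$ for some $\kappa>0$, then $|\mathcal B|\le\beta\mathcal A/\beta_m(\kappa)$.

*Proof:* *Step 1: a bound on the change of covariance.* We claim that
$$\|W^{1/2}(X^{-1}-X'^{-1})X'^{1/2}\|_F^2\le\mathcal I:=\operatorname{Tr}(\Theta^{-1}DX'D^\top)+\psi(\Theta^{-1}\Theta').\tag{13}$$

Under the unprimed stationary law, $x\sim\mathcal N(0,X)$, the input given $x$ is $\mathcal N(-Kx,\Theta)$, and $w$ is independent of $(x,u)$. The primed law is analogous. Let $k_0=\mathrm{KL}(\mathcal N(0,X')\|\mathcal N(0,X))$. By the chain rule, the primed law of $(x,u,w)$ has relative entropy $k_0+\mathcal I/2$ with respect to the unprimed law.

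Now map $(x,u,w)$ to $(x_+,w)$, where $x_+=Ax+Bu+w$. By stationarity, the laws of $x_+$ again have relative entropy $k_0$. Consequently, the conditional laws of $w$ given $x_+$ have expected relative entropy at most $\mathcal I/2$.

These conditional laws are Gaussian, with means $WX'^{-1}x_+$ and $WX^{-1}x_+$. The unprimed one has covariance at most $W$. Apply (12) with $g(w)=w^\top(X'^{-1}-X^{-1})x_+$. It shows that their relative entropy is at least
$$\tfrac12\|W^{1/2}(X'^{-1}-X^{-1})x_+\|_2^2.$$
Averaging over $x_+\sim\mathcal N(0,X')$ proves (13).

*Step 2: comparing $\mathcal I$ with $\mathcal A$.* Compare the laws of $(v,-K'v+\omega')$ and $(v,-Kv+\omega)$, and then discard $v$. This gives
$$\psi(\Theta^{-1}\Theta')\le\operatorname{Tr}(\Lambda^{-1}DVD^\top)+\psi(\Lambda^{-1}\Lambda').$$
Define
$$M=H^{1/2}DX'D^\top H^{1/2},\quad \Sigma=\lambda^{-1}H^{1/2}KVK^\top H^{1/2},\quad t=\operatorname{Tr}\big(\Sigma(I+\Sigma)^{-1}M\big).$$
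Since $H^{1/2}\Theta H^{1/2}=\lambda(I+\Sigma)$, we obtain
$$\lambda\mathcal I\le\operatorname{Tr}\big((I+\Sigma)^{-1}M\big)+\mathcal A-\operatorname{Tr}M=\mathcal A-t.$$
By (2), $0\preceq\Sigma\preceq I/\kappa$. Therefore
$$\operatorname{Tr}(\Sigma M)\le\frac{1+\kappa}{\kappa}\,t,\qquad 0\le t\le\frac{\operatorname{Tr}M}{1+\kappa}\le\frac{\mathcal A}{1+\kappa}.$$

*Step 3: conclusion.* The Cauchy–Schwarz inequality and (13) give
$$\mathcal B^2\le4\|X'^{1/2}D^\top HKVW^{-1/2}\|_F^2\,\mathcal I\le4\beta^2\operatorname{Tr}(\Sigma M)\,\lambda\mathcal I\le4\beta^2\,\frac{1+\kappa}{\kappa}\,t(\mathcal A-t).$$
If $\kappa\le1$, use $t(\mathcal A-t)\le\mathcal A^2/4$. If $\kappa\ge1$, the range of $t$ gives $t(\mathcal A-t)\le\kappa\mathcal A^2/(1+\kappa)^2$. These are the two cases of (4). $\square$

**Remark 1.** The direction $DX'X^{-1}$ implicit in (5) comes from the convex parameterization of LQR used in [3]. The whiteness identity in (10) is familiar from backward Markov models [17]. Comparing forward and backward relative entropies is an idea from the theory of time reversal [18]. Here these tools produce bounds on $\mathcal B$ that involve neither the dimension nor the mixing time.

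### B. Convergence Analysis

The lemmas combine into the main theorem.

**Theorem 1.** Consider any plant. Let $\kappa\ge0$, $K\in\mathcal K_{st}$ and $\lambda\ge\kappa\mathcal J(K)$.

i) If $\beta\le\beta_m(\kappa)$ and $\nabla\mathcal J_\lambda(K)=0$, then $K$ is a global minimizer of $\mathcal J_\lambda$.

ii) If $\beta<\beta_m(\kappa)$, put $\theta=1-\beta/\beta_m(\kappa)$. Then, for all $K'\in\mathcal K_{st}$,
$$\mathcal J_\lambda(K)-\mathcal J_\lambda(K')\le\frac{\|X'\|_2}{4\theta\,\underline\sigma(R)\,\underline\sigma(W)^2}\,\|\nabla\mathcal J_\lambda(K)\|_F^2.\tag{14}$$

iii) In particular, if $m=1$ and $\beta<1/2$, then $K^\circ$ is the only stationary point of $\mathcal J$. With $X^\circ$ its state covariance, every $K\in\mathcal K_{st}$ satisfies
$$\mathcal J(K)-\mathcal J(K^\circ)\le\frac{\|X^\circ\|_2}{4(1-2\beta)R\,\underline\sigma(W)^2}\,\|\nabla\mathcal J(K)\|_F^2.$$

*Proof:* If $\beta=0$, then $\mathcal B=0$. If $0<\beta\le\beta_m(\kappa)$, Lemmas 2 and 3 give $|\mathcal B|\le\mathcal A$. Part i) follows from (5).

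Under the hypothesis of ii), the same lemmas give
$$\mathcal J_\lambda(K')-\mathcal J_\lambda(K)\ge\langle\nabla\mathcal J_\lambda(K)X^{-1}X',D\rangle_F+\theta\|H^{1/2}DX'^{1/2}\|_F^2.\tag{15}$$
Completing the square bounds the right side below by
$$-\frac1{4\theta}\|H^{-1/2}\nabla\mathcal J_\lambda(K)X^{-1}X'^{1/2}\|_F^2.$$
Now use $H\succeq R$ and $X\succeq W$.

For iii), take $\kappa=\lambda=0$. At a stationary point, (15) is strictly positive whenever $D\neq0$, which proves uniqueness. $\square$

Regularization changes the minimizer, so we next bound its effect on the original cost. Let $\mathcal J_{\rm LQG}$ be the infimum of the average cost over all causal controllers based on $y_0,\dots,y_t$ that keep $\mathbb E\|x_t\|_2^2$ bounded. These controllers may be dynamic or nonlinear.

**Corollary 1.** Every plant satisfies $\mathcal J(K^*)\le(1+\beta^2)\mathcal J_{\rm LQG}$. If $\beta\le\beta_m(\kappa)$, then every stationary point $K$ of $\Phi$ satisfies $\mathcal J(K)\le\mathcal J(K^*)$.

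*Proof:* By completion of squares, the average cost of any admissible controller is $\operatorname{Tr}(P_{K^*}W)$ plus the time average of $\mathbb E\|H_{K^*}^{1/2}(u_t+K^*x_t)\|_2^2$.

Condition on $y_t$, on all earlier states, inputs and measurements, and on any randomization of the controller. Then $u_t$ is known, while $x_t$ has covariance
$$V-V(V+W)^{-1}V\succeq V/(1+\beta^2).$$
Hence
$$\mathcal J_{\rm LQG}\ge\operatorname{Tr}(P_{K^*}W)+\frac{\operatorname{Tr}(H_{K^*}K^*VK^{*\top})}{1+\beta^2}\ge\frac{\mathcal J(K^*)}{1+\beta^2}.$$

For the second claim, Theorem 1 i) gives $\mathcal J_\lambda(K)\le\mathcal J_\lambda(K^*)$ at $\lambda=\kappa\mathcal J(K)$. Since $H_K\succeq H_{K^*}$, the claim follows. $\square$

We now turn to Algorithm 1. Define the reference gain $\bar K=K^\circ$ if $\kappa=0$, and $\bar K=K^*$ if $\kappa>0$. Put
$$\Delta_s=\Phi(K_s)-\Phi(\bar K),\qquad \mathcal G^0=\{K\in\mathcal K_{st}:\Phi(K)\le\Phi(K_0)\}.$$
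On $\mathcal G^0$, we have $\mathcal J\le\mathcal J_{\max}:=\mathcal J(K_0)(\det H_{K_0}/\det R)^\kappa$. Thus $\mathcal G^0$ is compact.

Choose $\rho_0>0$ so that the closed $\rho_0$-neighborhood of $\mathcal G^0$ lies in $\mathcal K_{st}$. Let $g_0,\phi_0>0$ bound the norms of the gradient and Hessian of $\Phi$ on this neighborhood. With $\theta$ as in Theorem 1, set
$$\mu=\frac{4\theta\,\underline\sigma(Q)\,\underline\sigma(R)\,\underline\sigma(W)^2\,\mathcal J(\bar K)}{(1+m\kappa)\,\mathcal J_{\max}^3}.$$

**Theorem 2.** Suppose that $\beta<\beta_m(\kappa)$, $\epsilon>0$, and
$$\eta\le\min\Big\{\frac1{\phi_0},\frac{\rho_0}{2g_0}\Big\},\qquad r\le\min\Big\{\rho_0,\frac{\sqrt{\mu\epsilon}}{2\phi_0\sqrt d}\Big\},\qquad \delta\le\frac{\sqrt{\mu\epsilon}}4.$$
Then Algorithm 1 reaches a gain with $\mathcal J(K_s)\le e^\epsilon\mathcal J(\bar K)$ within
$$\Big\lceil\frac{8}{3\eta\mu}\log\max\{1,\Delta_0/\epsilon\}\Big\rceil$$
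iterations. Every gain evaluated up to that time is stabilizing. In particular:

i) If $m=1$, $\beta<1/2$ and $\kappa=0$, it reaches cost at most $e^\epsilon\min_K\mathcal J(K)$.

ii) For any $m$ and $\beta$, and any $\kappa$ with $\beta_m(\kappa)>\beta$, it reaches cost at most $e^\epsilon(1+\beta^2)\mathcal J_{\rm LQG}$.

*Proof:* Suppose that $K_s\in\mathcal G^0$ and $\mathcal J(K_s)>e^\epsilon\mathcal J(\bar K)$. The choice of $\bar K$ ensures $\kappa\log\det(H_{K_s}H_{\bar K}^{-1})\ge0$, so $\Delta_s>\epsilon$. With $\lambda=\kappa\mathcal J(K_s)$, the inequality $t-1\ge\log t$ also gives
$$\mathcal J_\lambda(K_s)-\mathcal J_\lambda(\bar K)\ge\mathcal J(\bar K)\Delta_s.$$
Apply (14) with $K'=\bar K$. Its covariance satisfies
$$\underline\sigma(Q)\|X'\|_2\le\mathcal J(\bar K)+m\lambda\le(1+m\kappa)\mathcal J_{\max}.$$
Hence $g:=\nabla\Phi(K_s)$ obeys $\|g\|_F^2\ge\mu\Delta_s>\mu\epsilon$.

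Taylor's theorem gives $\|G(K_s)-g\|_F\le\sqrt d\,\phi_0r/2$. Therefore $\hat g:=G(K_s)-E_s$ satisfies $\|\hat g-g\|_F\le\|g\|_F/2$, and the step has length at most $\rho_0$. It follows that
$$\Delta_{s+1}\le\Delta_s-\eta\langle g,\hat g\rangle_F+\frac\eta2\|\hat g\|_F^2=\Delta_s-\frac\eta2\big(\|g\|_F^2-\|\hat g-g\|_F^2\big)\le\Big(1-\frac{3\eta\mu}8\Big)\Delta_s.$$
Thus $K_{s+1}\in\mathcal G^0$, and the argument repeats until the target is met. Since $\Delta_s>\epsilon$ before that time, the iteration bound follows. Part i) is immediate, and part ii) follows from Corollary 1 and $\mathcal J(\bar K)\le\mathcal J(K^*)$. $\square$

**Remark 2.** The evaluation error must be $\mathcal O(\sqrt\epsilon)$ with a plant-dependent constant, as in [7]. The admissible sensor noise depends on neither $\epsilon$ nor the plant, and choosing $\kappa$ requires only an upper bound on $\beta$. The convergence rate still depends on the plant, and our bound on it can deteriorate exponentially in $m\kappa$. For $\kappa>0$, we do not claim convergence to $K^\circ$.

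## IV. EXAMPLES AND SHARPNESS

This section shows that no value in (4) can be increased.

Call a compact subset $\mathcal C$ of the open domain of a continuous function $f$ a *well* if $\min_{\mathcal C}f<\min_{\partial\mathcal C}f$. A well contains a local minimizer. It remains a well for every continuous function that is uniformly close enough to $f$ on $\mathcal C$.

It suffices to treat $m\le2$. Additional inputs can be given zero columns in $B$ and identity weight in $R$. Nonzero gains on these inputs can only increase $\mathcal J$ and $H_K$, so local minimizers and optimal values are preserved.

### A. No Margin with Two Inputs

**Theorem 3.** For every $m\ge2$, $\beta>0$ and $C>1$, there is a plant with $n=3$, $W=I$ and $V=\beta^2I$ such that $\mathcal J$ has a local minimizer $K$ with $\mathcal J(K)>C\mathcal J(K^\circ)$.

*Proof:* Choose $a\in(0,1)$ with $1/(1-a^2)>C(2+2\beta^2)$. Using subscripts for coordinates, consider
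$$x_1^+=x_2+u_1+w_1,\qquad x_2^+=u_2+w_2,\qquad x_3^+=ax_3+hu_2+w_3.$$
For now, take $Q=\operatorname{diag}(1,0,1)$ and $R=0$.

First let $h=0$. Given the current measurement and the previous state and input, $x_2$ has variance $\beta^2/(1+\beta^2)$ and mean
$$\hat x_2=\frac{y_2+\beta^2u_2^-}{1+\beta^2},$$
where $u_2^-$ is the previous second input. Hence
$$\mathcal J(K)=1+\frac1{1-a^2}+\frac{\beta^2}{1+\beta^2}+\mathbb E(\hat x_2+u_1)^2.$$

Given the previous state and input, $y$ has nonsingular covariance. The last term can therefore vanish only if $u_1=-y_2/(1+\beta^2)$, and then only if $u_2=0$. This gain is stabilizing, so it is the unique global minimizer. A small closed ball around it is a well on which $\mathcal J>1/(1-a^2)$. Both properties persist for small $h>0$.

Fix such an $h$. The policy $u_1=-y_2$, $u_2=-(a/h)y_3$ has a nilpotent closed-loop matrix. Its cost is $2+\beta^2(1+a^2)<2+2\beta^2$. Finally, add small positive multiples of the identity to $Q$ and $R$. All the strict inequalities persist. $\square$

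**Remark 3.** Using $u_2$ makes $x_2$ harder to estimate, which penalizes small gains. The penalty saturates at large gains because the estimation error cannot exceed the sensor error. A similar saturating term appears in the cost of affine policies in Witsenhausen's example [19].

### B. Sharpness at Every Temperature

**Theorem 4.** Let $m\ge1$, $\kappa\ge0$ and $\bar\beta>\beta_m(\kappa)$. There exist a plant with $n\le4$ and $V=\beta^2W$, where $\beta\le\bar\beta$, and a gain $K$ that is a local but not global minimizer of $\mathcal J_\lambda$ at $\lambda=\kappa\mathcal J(K)$. In particular, the single-input constant $1/2$ is sharp.

*Proof:* Theorem 3 covers $m\ge2$ with $\kappa=0$. We may thus assume that $m=1$, or that $m=2$ and $\kappa>0$.

*Step 1: parameters.* Choose a unit vector $c\in\mathbb R^m$ with $c_1=1$ if $m=1$, and $c_1=\min\{1,\kappa\}$ if $m=2$. Put
$$\vartheta=\kappa+c_1^2,\qquad p=\beta c/\sqrt\vartheta,$$
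with the convention $p_2=0$ when $m=1$. At $\beta=\beta_m(\kappa)$, substitution gives $2p_1+p_2^2=1$ and $0<p_1\le1/2$. We can therefore fix $\beta\le\bar\beta$ slightly above $\beta_m(\kappa)$ so that
$$p_1^2+p_2^2<1<2p_1+p_2^2.\tag{16}$$

*Step 2: a limiting objective.* For $\tau>0$, $a>-1$ and $b>0$, let
$$A_0=\begin{bmatrix}0&1\\-1&-\tau\end{bmatrix},\qquad k_1=[a,\ b-\tau],\qquad A_1=A_0-e_2k_1.$$
The matrix $A_1$ is Hurwitz. The solution $Z\succ0$ of $A_1Z+ZA_1^\top+I=0$ has entries
$$Z_{12}=-\frac12,\qquad Z_{22}=\frac{2+a}{2b},\qquad Z_{11}=\frac{Z_{22}+b/2}{1+a}.$$
Define
$$g(k_1)=k_1Zk_1^\top-2p_1a-p_2^2(Z^{-1})_{11}.$$

Substitute $(a,b)=\tau(\hat a,\hat b)$ and let $\tau\to0$. Then $\tau Z\to I/\hat b$. Locally uniformly on $\hat b>0$,
$$\frac g\tau\longrightarrow\frac{(\hat a-p_1\hat b)^2}{\hat b}+(1-p_1^2-p_2^2)\hat b+\frac1{\hat b}-2.$$
By (16), this limit has a unique minimizer. Fix $\tau$ small enough that $g$ has a well.

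On the line $b=a+2$, we have $Z_{22}=1/2$ and $Z_{11}=1/2+1/(1+a)$. There, (16) gives
$$g=\frac{(2-\tau)^2}2+\frac{a^2}{1+a}-2p_1a-p_2^2(1+a)\longrightarrow-\infty\quad\text{as }a\to\infty.$$

Now let $\tilde K=[k,\ \Gamma]$, where $k\in\mathbb R^{m\times2}$ has rows $k_i$ and $\Gamma\in\mathbb R^{m\times m}$. On the set where $A_1$ is Hurwitz, define
$$f(\tilde K)=\vartheta\sum_{i=1}^m\big(k_iZk_i^\top-2p_ik_ie_1\big)+\operatorname{Tr}\big(\Gamma(cc^\top+\kappa I)\Gamma^\top\big).\tag{17}$$
This is $\vartheta g(k_1)$ plus a positive definite quadratic form in $\Gamma$ and, when $m=2$, in $k_2-p_2e_1^\top Z^{-1}$. Restrict these extra variables to a unit ball, and $k_1$ to the well of $g$. This gives a well $\mathcal C$ of $f$. Since $g$ is unbounded below, there is also a point $\tilde K_b$ with $f(\tilde K_b)<\min_{\mathcal C}f$.

*Step 3: a family of systems.* For $h>0$, take $n=2+m$ and
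$$B=\begin{bmatrix}he_2e_1^\top\\ \sqrt h\,I_m\end{bmatrix},\qquad K_h=-\frac{c\,e_1^\top}{h\beta\sqrt\vartheta},\qquad A=\begin{bmatrix}I_2+hA_0&0\\0&0\end{bmatrix}+BK_h.$$
The upper block of $B$ is $2\times m$, and $K_h$ is $m\times n$. For now, take
$$Q=\operatorname{diag}(0_{2\times2},I_m/h),\quad R=0,\quad W=h\vartheta\,e_1e_1^\top,\quad V=\beta^2W.$$
Write gains as $K=K_h+\tilde K$, and let $\Gamma_1$ be the first row of $\Gamma$. Then
$$F=A-BK=\begin{bmatrix}I_2+hA_1&-he_2\Gamma_1\\-\sqrt h\,k&-\sqrt h\,\Gamma\end{bmatrix}.$$
All limits below are as $h\to0$, uniformly for $\tilde K\in\mathcal C\cup\{\tilde K_b\}$.

For a symmetric matrix $\Omega$, let $[\Omega]_h$ denote $\Omega$ with its upper-left $2\times2$ block divided by $h$. The linear map $Y\mapsto[Y-FYF^\top]_h$ converges to
$$Y\mapsto\begin{bmatrix}-A_1Y_{11}-Y_{11}A_1^\top+e_2\Gamma_1Y_{21}+Y_{12}\Gamma_1^\top e_2^\top&Y_{12}\\Y_{21}&Y_{22}\end{bmatrix}.$$
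The limit is invertible because $A_1$ is Hurwitz, so the inverses converge too. In particular, the solution of $Y-FYF^\top=\operatorname{diag}(hI_2,I_m)$ tends to $\operatorname{diag}(Z,I_m)\succ0$. By Lyapunov's theorem, $F$ is stable for small $h$.

*Step 4: convergence of the costs.* We have $F^\top QF=\tilde K^\top\tilde K$, $B^\top QB=I$ and $QW=0$. Thus $P_K=Q+\tilde P$, where $\tilde P=F^\top\tilde PF+\tilde K^\top\tilde K$. It follows that
$$\mathcal J(K)=\operatorname{Tr}(KVK^\top)+\operatorname{Tr}\big(\tilde P(W+BKVK^\top B^\top)\big),\qquad H_K=I+B^\top\tilde PB.$$
Direct calculation gives $hKVK^\top\to cc^\top$ and
$$\operatorname{Tr}(KVK^\top)=h^{-1}-2\vartheta\sum_ip_ik_ie_1+\mathcal O(h).$$
It also gives
$$[W+BKVK^\top B^\top]_h\to\operatorname{diag}(\vartheta,\ c_1^2,\ cc^\top),\qquad [BB^\top/h]_h\to\operatorname{diag}(0,\ 1,\ I_m).\tag{18}$$

For any symmetric $\Omega$, we have $\operatorname{Tr}(\tilde P\Omega)=\operatorname{Tr}(\tilde KY\tilde K^\top)$, where $Y-FYF^\top=\Omega$. Step 3 therefore shows that $B^\top\tilde PB=\mathcal O(h)$, so $\log\det H_K=\operatorname{Tr}(\tilde PBB^\top)+\mathcal O(h^2)$. It also shows that
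$$\mathcal J(K)=h^{-1}+f_1(\tilde K)+o(1),\qquad \log\det H_K=hf_2(\tilde K)+o(h),\tag{19}$$
for continuous functions $f_1$ and $f_2$.

The first limit in (18) plus $\kappa$ times the second is $\operatorname{diag}(\vartheta I_2,cc^\top+\kappa I)$. The corresponding limit of $Y$ is $\operatorname{diag}(\vartheta Z,cc^\top+\kappa I)$. Comparing with (17), we obtain $f_1+\kappa f_2=f$.

For each $h$, now add a positive multiple of the identity to $Q$, $R$ and $W$, keeping $V=\beta^2W$. By continuity, this multiple can be chosen small enough to preserve (19). Assumptions 1 and 2 then hold.

*Step 5: the spurious minimizer.* By (19), $(\Phi+\log h)/h\to f$. For small $h$, the function $\Phi$ thus has a local minimizer $K\in K_h+\mathcal C$. Put $\lambda=\kappa\mathcal J(K)$. Since $t-1\ge\log t$,
$$\mathcal J_\lambda(K')-\mathcal J_\lambda(K)\ge\mathcal J(K)\big(\Phi(K')-\Phi(K)\big).$$
Hence $K$ is also a local minimizer of $\mathcal J_\lambda$.

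Finally, $h\lambda\to\kappa$, so (19) gives $\mathcal J_\lambda-h^{-1}\to f$. Therefore $\mathcal J_\lambda(K_h+\tilde K_b)<\mathcal J_\lambda(K)$ for small $h$. $\square$

**Remark 4.** Theorems 1 and 4 show that the conclusion of Theorem 1 i) holds for all plants with noise ratio at most $\bar\beta$ if and only if $\bar\beta\le\beta_m(\kappa)$. Unlike the minima of Theorem 3, those built in the proof of Theorem 4 have a small relative cost gap. Table I lists the margins.

**TABLE I.** Exact sensor-noise margins

| Inputs | $\kappa=0$ | $0<\kappa\le1$ | $\kappa\ge1$ |
|---|---|---|---|
| $m=1$ | $1/2$ | $\frac12\sqrt{1+\kappa}$ | $\frac12\sqrt{1+\kappa}$ |
| $m\ge2$ | $0$ | $\sqrt{\kappa/(1+\kappa)}$ | $\frac12\sqrt{1+\kappa}$ |

## V. CONCLUSION

We determined how much sensor noise the LQR policy landscape tolerates uniformly over all plants. With one input, every stationary point is globally optimal as long as the sensor noise has at most half the standard deviation of the process noise in every direction. With several inputs, no positive noise level has this property. Entropy regularization gives the exact margins in (4). Below these margins, perturbed derivative-free methods retain global guarantees and the $\mathcal O(\sqrt\epsilon)$ tolerance to errors in the update.
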